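\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Poi}{\mathrm{Poisson}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\He}{\mathrm{He}}

\title{Gaussian Denoisers for Photon-Limited Imaging:\\ Lossless Transfer and a Sharp Black-Box Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-Play methods restore photon-limited images with denoisers that were designed for Gaussian noise. They can be made to converge, but convergence does not tell us whether the accuracy of the denoiser survives the change of noise model.

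This paper studies that question for arbitrary denoisers and priors. We prove that every finite-variance algorithm for Gaussian data has a counterpart for Poisson data with exactly the same bias and no larger covariance, on every image whose intensities do not exceed the Gaussian variance. This holds for every light level, image size and forward operator, and the variance condition is sharp. The counterpart need not be efficiently computable, so we also determine when the Gaussian algorithm can be used as a black box. For $n$ pixels receiving $o(\log n)$ photons each, the threshold is the Gaussian variance $2\log n$. Above it, a randomized lookup table and one call suffice. Below it, there are bounded and almost perfect denoisers for which any polynomial number of calls is useless. When every pixel receives much more than $\log n$ photons, we show that the Poisson model and the Gaussian model in the square-root domain simulate each other, up to a factor $1+o(1)$ in noise variance. We apply the results to super-resolution and to one-bit quanta image sensors.
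\end{abstract}

\section{Introduction}

\subsection{Gaussian and Poisson Restoration}
In photon-limited imaging, an unknown image $x\in[0,1]^n$ produces intensities $s=s(x)\in[0,\infty)^m$ through a known forward model. The sensor records independent counts
\begin{equation}\label{eq:poisson}
y_j\sim\Poi(s_j),\qquad j=1,\dots,m.
\end{equation}
Most restoration algorithms, however, are built and tested for independent observations
\begin{equation}\label{eq:gauss}
z_j\sim\N(s_j,\sigma_j^2),\qquad j=1,\dots,m.
\end{equation}
The usual justification for exchanging the two models is the central limit theorem, often combined with the square-root transform of Anscombe \cite{Anscombe}. This argument says little when the counts are small. Even for large counts, the approximation errors accumulate over the pixels, and a nonlinear algorithm sees all the pixels at once.

\subsection{Plug-and-Play ADMM}
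Plug-and-Play ADMM \cite{Venkat} takes another route. It alternates between a step that uses the true likelihood and a call to a Gaussian denoiser $\D_\sigma$. Chan, Wang and Elgendy \cite{Chan} proved that, with a continuation scheme and a data term of bounded gradient, the iterates converge for every \emph{bounded denoiser}, meaning
\begin{equation}\label{eq:bounded}
\|\D_\sigma(z)-z\|^2\le Cn\sigma^2\qquad\text{for all } z\in\R^n,\ \sigma>0.
\end{equation}
One case of the proof was completed in \cite{Gavaskar}. Chan et al.\ applied the method to single photon imaging with good results. They also pointed out that the input of the denoiser does not carry Gaussian noise, so that its use rests on a formal analogy \cite[Remark 2]{Chan}. They conjectured that nothing beyond fixed point convergence can be guaranteed without more assumptions on the denoiser.

\subsection{Challenges}
Three questions lie behind this use of Gaussian denoisers.
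\begin{enumerate}
\item Attainability. Suppose that some algorithm restores a class of images accurately under Gaussian noise. Can the same accuracy be reached from photon counts, even at one photon per pixel?
\item Modularity. Can it be reached by calling that algorithm as a black box, which is all that Plug-and-Play methods do?
\item Optimality. Is anything lost by restricting attention to Gaussian algorithms?
\end{enumerate}

\subsection{Related Works}
Variance stabilization followed by Gaussian denoising is standard practice \cite{Anscombe,Makitalo}. Plug-and-Play versions appear in \cite{Rond,Chan}, and learned transformations in \cite{Zhou}. Experiments in \cite{Secrets} suggest that a trained network gains little from an explicit Poisson likelihood. These works do not give a guarantee for arbitrary denoisers. Risk bounds for specific Bayesian-type estimators are available under sub-Gaussian noise, up to constant factors \cite{Mourtada}.

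Guarantees for arbitrary algorithms come from Le Cam's theory of equivalent experiments \cite{BCLZ,Ray}. For one count, the dithered square-root transform has squared Hellinger error of order $1/s_j$ \cite{BCLZ}. For an image with no smoothness assumption, this approach needs $\sum_j1/s_j\to0$. In other words, each pixel must receive many more photons than there are pixels. We reduce the requirement to a logarithm by allowing a vanishing relative change in the variance.

Several of our tools are borrowed. Representing unbiased estimators through inner products of likelihood ratios goes back to Barankin and Parzen \cite{Barankin,Parzen}. The closest predecessor of our first theorem is the channel monotonicity of Kunisky \cite{Kunisky}. It compares norms of likelihood ratios, at one fixed null distribution, across the exponential families with quadratic variance \cite{Morris}. We construct one estimator that works at all parameters simultaneously, and we treat all infinitely divisible exponential families. The passage from $\chi^2$ divergence to mutual information follows \cite{Makur}. Building a reduction from a signed kernel with small negative part is the strategy of Lou, Bresler and Pananjady \cite{Lou}, who treat other noise models. Our square-root kernel is analogous to the ordered quasi-probability distributions of quantum optics \cite{Cahill}.

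\subsection{Contributions}
First, we prove that the Poisson model lies exactly between two Gaussian models, whose variances are the upper and lower bounds on the intensities (Theorem~\ref{thm:transfer}). The comparison holds estimator by estimator and image by image, with no multiplicative or additive loss in mean squared error. It implies the same ordering of Bayes risks, minimax risks and mutual informations. To our knowledge this comparison is new.

Second, we give two explicit randomized lookup tables that turn counts into Gaussian data with exponentially small error (Theorems~\ref{thm:linear} and~\ref{thm:root}). The second table can also be run backwards, which answers the third question when all intensities are much larger than $\log m$.

Third, we show that the logarithm is unavoidable for black-box methods, with the sharp constant $2$ at low light (Theorem~\ref{thm:lower}). The obstruction occurs within the class of bounded denoisers.

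Section~\ref{sec:main} states these results. Section~\ref{sec:app} treats the two applications considered in \cite{Chan}. The proofs are in the appendices. The paper is theoretical and reports no experiments.

\section{Transfer Between Gaussian and Poisson Noise}\label{sec:main}
Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We write $p_s(y)=e^{-s}s^y/y!$, and $\phi_v$ for the $\N(0,v)$ density. The Hermite polynomials are defined by
\begin{equation}\label{eq:hermite}
\sum_{k\ge0}\He_k(t)\frac{u^k}{k!}=e^{ut-u^2/2}.
\end{equation}
Total variation (TV) distance is half the $L^1$ distance. For vectors $a,b$ we write $[a,b]=\prod_j[a_j,b_j]$.

\subsection{Lossless Transfer}
\begin{definition}[Algorithms]
A \emph{Gaussian algorithm} is a measurable vector-valued function of $z$ whose second moment is finite for every value of the mean of $z$. A \emph{Poisson algorithm} is a vector-valued function of $y$ whose second moment is finite for every $s$.
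\end{definition}

Every measurable map with bounded output qualifies. It may be a denoiser or a complete reconstruction method, and it need not be continuous.

\begin{theorem}[Lossless Transfer]\label{thm:transfer}
Let $0<a_j<b_j$ for all $j$.
\begin{enumerate}
\item[(a)] Take $\sigma_j^2=b_j$. For every Gaussian algorithm $\D$ there is a function $\F$ of the counts such that, for all $s\in[0,b]$,
\begin{equation}\label{eq:transfer}
\E_s\F(y)=\E_s\D(z),\qquad \Cov_s\F(y)\preceq\Cov_s\D(z).
\end{equation}
\item[(b)] Take $\sigma_j^2=a_j$. For every Poisson algorithm $\F$ there is a function $\D$ of $z$ with the same mean and no larger covariance whenever $s_j\ge a_j$ for all $j$.
\item[(c)] Both choices are sharp. If $\sigma_j^2<b_j$ for some $j$, there is a prior on $[a,b]$ for which the minimum mean squared error in estimating $s$ is strictly smaller from $z$ than from $y$. If $\sigma_j^2>a_j$ for some $j$, there is one for which it is strictly larger.
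\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:transfer}.\end{IEEEproof}

Mean squared error is squared bias plus variance. Hence \eqref{eq:transfer} gives
\[
\E\|\F(y)-x\|^2\le\E\|\D(z)-x\|^2\qquad\text{whenever } s(x)\in[0,b],
\]
whatever the forward model may be. The counterpart has an explicit formula:
\begin{equation}\label{eq:kernel}
\F(y)=\int \D(z)\prod_{j=1}^m k_{\sigma_j}(z_j|y_j)\,dz,\qquad
k_\sigma(z|y)=\sigma^{-y}\,\He_y\!\Big(\sigma+\frac z\sigma\Big)\,\phi_{\sigma^2}(z).
\end{equation}
The kernel $k_\sigma$ integrates to one, but it takes negative values.

\begin{example}
For one pixel, $\D(z)=z^2$ becomes $\F(y)=y(y-1)+\sigma^2$. Both have mean $s^2+\sigma^2$. Their variances are $4s^2\sigma^2+2\sigma^4$ and $4s^3+2s^2$.
\end{example}

Let $z^a$ and $z^b$ denote \eqref{eq:gauss} with variances $a_j$ and $b_j$. Write $\mmse(U|y)=\E\|U-\E[U|y]\|^2$.

\begin{corollary}[Arbitrary Priors]\label{cor:prior}
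Let $(U,s)$ be random, with $s\in[a,b]$ and $\E\|U\|^2<\infty$. Suppose that the observations depend on $U$ only through $s$. Then
\begin{gather*}
\mmse(U|z^a)\le\mmse(U|y)\le\mmse(U|z^b),\\
I(U;z^b)\le I(U;y)\le I(U;z^a).
\end{gather*}
The first ordering also holds for the minimax mean squared error over any set of images $x\in[0,1]^n$ with $s(x)\in[a,b]$. The comparisons with $z^b$ need only $s\in[0,b]$.
\end{corollary}
\begin{IEEEproof}See Appendix~\ref{app:transfer}.\end{IEEEproof}

\begin{remark}[Role of the Noise Distribution]
A bound on the noise variance alone does not imply Corollary~\ref{cor:prior}. For binary signals, Gaussian noise is not the worst additive noise of a given power \cite{Shamai}. What we use is the following more general fact.
\end{remark}

\begin{proposition}\label{prop:general}
Let $y$ follow a natural exponential family generated by an infinitely divisible law on $\R^m$ that is not supported on a hyperplane. Let the natural parameter range over the interior of its domain, and denote the mean and covariance by $s$ and $V(s)$. Let $z\sim\N(Bs,\Sigma)$ for a matrix $B$ and a positive definite $\Sigma$. Suppose that
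\[
BV(s)B^T\preceq\Sigma
\]
on a connected open set $\Omega$ of means. Then every Gaussian algorithm $\D$ has an almost everywhere unique counterpart $\F$ satisfying \eqref{eq:transfer} on $\Omega$. In the Poisson case, \eqref{eq:transfer} holds on the closure of $\Omega$.
\end{proposition}
\begin{IEEEproof}See Appendix~\ref{app:transfer}.\end{IEEEproof}

Besides photon counts, this covers gamma distributed speckle and the negative binomial counts of thermal light.

\subsection{Plugging In with One Call}
The integral \eqref{eq:kernel} is high-dimensional and has mixed signs. To obtain a usable method, we discard the negative part. For a signed density $k$ of total mass one, let $\bar k$ be the probability density proportional to $\max(k,0)$. The method has two steps:
\begin{enumerate}
\item For each $j$, draw $\hat z_j$ independently from $\bar k_\sigma(\cdot|y_j)$.
\item Return $\D(\hat z)$.
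\end{enumerate}
The first step uses a table of one-dimensional distributions indexed by the count. The table does not depend on $\D$, the prior or the forward model.

\begin{theorem}[Intensity Domain]\label{thm:linear}
For all $s\in[0,b]^m$, the law of $\hat z$ is within TV distance $m\delta$ of $\N(s,\sigma^2I)$, where $\delta=\delta(\sigma,b)$ has the following properties.
\begin{enumerate}
\item[(a)] If $0<\varepsilon\le1$ and $\sigma^2\ge(1+\varepsilon)b$, then $\delta\le C\varepsilon^{-3}e^{-c\varepsilon^3\sigma^2}$.
\item[(b)] If $\sigma\to\infty$ and $b/\sigma^2\to0$, then $\delta\le e^{-(1/2-o(1))\sigma^2}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:tables}.\end{IEEEproof}

If $\D$ has output in $[0,1]^n$, its mean squared error per pixel therefore changes by at most $m\delta$. As $m\to\infty$, we obtain $m\delta\to0$ with
\begin{equation}\label{eq:regimes}
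\sigma^2=\begin{cases}(1+o(1))\,b,& b/\log m\to\infty,\\ (2+\varepsilon)\log m,& b/\log m\to0,\end{cases}
\end{equation}
where $\varepsilon>0$ is any constant. In the first regime, one call essentially achieves Theorem~\ref{thm:transfer}(a).

\begin{remark}[Local Algorithms]
If each output pixel of $\D$ depends on a fixed set of at most $w$ measurements, we can apply Theorem~\ref{thm:linear} to each such set. The error term $m\delta$ then becomes $w\delta$, independently of the image size.
\end{remark}

\subsection{Equivalence in the Square-Root Domain}
Theorem~\ref{thm:linear} keeps a linear forward model linear, but it assigns the noise level of the brightest pixel to all pixels. The next table adapts to each pixel. For $0<\varepsilon<1$, define
\begin{equation}\label{eq:rootkernel}
\kappa(z|y)=\frac{y!\,(2q)^y}{(2y)!}\,\He_{2y}(t)\,\phi_{1+\varepsilon}(z),\qquad
q=\frac{1-\varepsilon}{1+\varepsilon},\qquad t=z\sqrt{\frac{2}{1-\varepsilon^2}}.
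\end{equation}
Given $y$, the \emph{forward table} draws $z>0$ with density proportional to $\max(\kappa(z|y),0)$. Given $z\in\R$, the \emph{backward table} draws $y\in\{0,1,\dots\}$ with probability proportional to $\binom{2y}{y}4^{-y}\max(\kappa(z|y),0)$.

\begin{theorem}[Two-Sided Equivalence]\label{thm:root}
Let $s\in[0,\infty)^m$, and apply the tables independently to each coordinate. The forward table maps the counts \eqref{eq:poisson} to $\N(2\sqrt s,(1+\varepsilon)I)$. The backward table maps $\N(2\sqrt s,(1-\varepsilon)I)$ to the counts \eqref{eq:poisson}. In both cases the TV error is at most
\[
C\varepsilon^{-3}\sum_{j=1}^m e^{-\varepsilon^3s_j/6}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:tables}.\end{IEEEproof}

If $\min_js_j/\log m\to\infty$, then $\varepsilon$ and the error can tend to zero together. In this regime, for any bounded loss and any dynamic range, each algorithm for one model is matched by an algorithm for the other, up to a vanishing change in noise level. As $\varepsilon\to1$, the kernel \eqref{eq:rootkernel} becomes nonnegative and gives the classical Poisson mixture formula for the noncentral chi-square law. That endpoint costs a factor of two in variance.

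\subsection{The Limit of Black-Box Methods}
At low light, \eqref{eq:regimes} asks for much more noise than Theorem~\ref{thm:transfer} does. We now show that iterating cannot close this gap. Take $m=n$ and consider the estimation of $s$.

\begin{definition}[Black-Box Method]
A \emph{black-box method with $Q$ calls} receives $y$, evaluates $\D_\sigma(z)$ at no more than $Q$ adaptively chosen pairs $(\sigma,z)$, and returns an estimate $\hat s$. It may use randomness and unlimited computation, but has no other access to the denoiser.
\end{definition}

Plug-and-Play ADMM run for $Q$ iterations is such a method, for any data term and any continuation rule.

\begin{theorem}[Black-Box Threshold]\label{thm:lower}
Fix $\Delta>0$ and $0<\varepsilon<1$. Let $n$ be sufficiently large in terms of $\Delta$ and $\varepsilon$, and let $a>0$ be arbitrary. For every black-box method with at most $\exp(n^{\varepsilon/5})$ calls, there are an image $s\in\{a,a+\Delta\}^n$ and a denoiser $\{\D_\sigma\}_{\sigma>0}$ such that:
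\begin{enumerate}
\item[(a)] The denoiser satisfies \eqref{eq:bounded} with $C=2$.
\item[(b)] For every $\sigma^2\le(2-\varepsilon)\log n$ and $z\sim\N(s,\sigma^2I)$,
\[
\E\|\D_\sigma(z)-s\|^2\le\sigma^2\exp(-n^{\varepsilon/5}).
\]
\item[(c)] On Poisson data, the method has $\E\|\hat s-s\|^2\ge n\Delta^2e^{-\Delta}/5$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

Suppose that $a=o(\log n)$. If the accuracy in (b) held at $\sigma^2=(2+\varepsilon)\log n$, then one call followed by clipping would give error $o(n)$, by \eqref{eq:regimes}. The constant $2$ is therefore sharp.

On two-valued images the square root is an affine map, and variance $v$ in the square-root domain corresponds to some $\sigma^2\le v(a+\Delta)$. Thus, for fixed $\varepsilon$, the logarithmic photon requirement of the forward table in Theorem~\ref{thm:root} also has the correct order.

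\begin{remark}[Comparison with \cite{Chan}]
Theorem~\ref{thm:lower} establishes a statistical version of the conjecture of Chan et al. At low light, boundedness gives no guarantee of accuracy, even when the denoiser is almost perfect at the variance of the actual noise. The denoisers in the proof are artificial: they are discontinuous and tailored to one image. The theorem does not say that a particular denoiser such as BM3D fails.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Application 1: Photon-Limited Super-Resolution}
Let $s=\alpha SHx$, where $H$ is a nonnegative blur with unit row sums, $S$ is a subsampling matrix and $\alpha$ is the gain. Then $s\in[0,\alpha]^m$. Theorems~\ref{thm:transfer} and~\ref{thm:linear}, rescaled by $\alpha$, give the following.

\begin{corollary}
Let $\D$ be any measurable super-resolution method with output in $[0,1]^n$. Let $R(x,v)$ be its mean squared error per pixel on data drawn from $\N(SHx,vI)$.
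\begin{enumerate}
\item[(a)] For every $\alpha>0$, some estimator based on the counts has error per pixel at most $R(x,1/\alpha)$ for all $x\in[0,1]^n$.
\item[(b)] For $0<\varepsilon\le1$ and $\sigma^2=(1+\varepsilon)\alpha$, the estimator $\D(\hat z/\alpha)$ has error per pixel at most
\[
R\big(x,(1+\varepsilon)/\alpha\big)+Cm\varepsilon^{-3}e^{-c\varepsilon^3\alpha}.
\]
\end{enumerate}
\end{corollary}

In (b) we may take $\D$ to be Plug-and-Play ADMM with a quadratic data term and clipped output. For circular blur and uniform subsampling, the closed-form polyphase inversion of \cite{Chan} then applies unchanged to photon counts.

\subsection{Application 2: Single Photon Imaging}
A quanta image sensor has $K$ one-bit detectors, called jots, in each pixel. They fire independently with probability $\beta_j$ at pixel $j$. In the model of \cite{Chan} with unit threshold, $\beta_j=1-e^{-\alpha x_j/K}$. We estimate the tone-mapped image $\beta$.

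The mean of any estimator is now a polynomial in $\beta$, so \eqref{eq:transfer} cannot hold for all $\D$. Nevertheless, the mean squared error transfers with a remainder that does not depend on the image size.

\begin{theorem}[One-Bit Sensors]\label{thm:qis}
Let $J\subseteq[0,1]$ be a closed interval of positive length, let $v=\max_{u\in J}u(1-u)$, and let $0<\varepsilon\le1/2$. Let
\[
z\sim\N\Big(\beta,\frac{v}{(1-\varepsilon)K}I\Big).
\]
For every measurable denoiser $\D$ there is an estimator $\hat\beta$, based on the $nK$ bits, such that for all $\beta\in J^n$,
\[
\frac1n\E\|\hat\beta-\beta\|^2\le\frac1n\E\|\D(z)-\beta\|^2+\frac1\varepsilon e^{-\varepsilon^2K/2}.
\]
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:qis}.\end{IEEEproof}

Here $v/K$ is the largest possible variance of the average of the bits in a pixel. Like Theorem~\ref{thm:transfer}, this is an existence result. The bits can be simulated from the photon counts by assigning each photon to a random jot, so Theorem~\ref{thm:lower} applies to this sensor as well.

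\section{Conclusion}
In mean squared error, Poisson noise is never harder than Gaussian noise at the peak variance, and never easier than Gaussian noise at the minimum variance. Gaussian guarantees therefore carry over to photon-limited imaging at every light level. Using an arbitrary Gaussian denoiser as a black box is more demanding. It is essentially free when the intensities are much larger than $\log n$. When they are much smaller, the denoiser must in general tolerate variance $2\log n$. We have not determined the exact threshold for intensities proportional to $\log n$, or the best dependence on $\varepsilon$ in Theorems~\ref{thm:linear} and~\ref{thm:root}.

\appendices

\section{Proofs of Proposition~\ref{prop:general}, Theorem~\ref{thm:transfer} and Corollary~\ref{cor:prior}}\label{app:transfer}
We first record a consequence of the Schur product theorem. Below, $\circ$ is the entrywise product and $\exp_\circ$ is the entrywise exponential.

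\begin{lemma}\label{lem:schur}
If $G_1\succeq G_2\succeq0$, then $\exp_\circ G_1\succeq\exp_\circ G_2$.
\end{lemma}
\begin{IEEEproof}
The difference equals $(\exp_\circ G_2)\circ\sum_{k\ge1}(G_1-G_2)^{\circ k}/k!$. Entrywise products of positive semidefinite matrices are positive semidefinite.
\end{IEEEproof}

\subsection{Proof of Proposition~\ref{prop:general}}
\emph{Step 1: comparing likelihood ratios.} Fix $s^0\in\Omega$, and write $\E_0$ for expectation at $s^0$. Exponential tilting preserves infinite divisibility. By the L\'evy--Khintchine formula for Laplace transforms \cite[Theorem 25.17]{Sato}, there are a matrix $\Gamma\succeq0$ and a L\'evy measure $\Pi$ such that, for $\eta$ near zero,
\[
A(\eta):=\log\E_0e^{\eta^Ty}=\eta^Ts^0+\tfrac12\eta^T\Gamma\eta+\int(e^{\eta^Tw}-1-\eta^Tw)\,\Pi(dw).
\]
The nearby members of the family have likelihood ratios $L_\eta=e^{\eta^Ty-A(\eta)}$ and means $s(\eta)=\nabla A(\eta)$. Since $V(s^0)\succ0$, these means fill a neighborhood of $s^0$.

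In the Hilbert space $\R^m\oplus L^2(\Pi)$, define
\[
\Psi_\eta=\big(\Gamma^{1/2}\eta,\ w\mapsto e^{\eta^Tw}-1\big),\qquad
Wu=\big(\Gamma^{1/2}u,\ w\mapsto u^Tw\big)\quad(u\in\R^m).
\]
For small $\eta,\eta'$, the formula for $A$ gives
\begin{gather*}
\E_0[L_\eta L_{\eta'}]=e^{A(\eta+\eta')-A(\eta)-A(\eta')}=e^{\langle\Psi_\eta,\Psi_{\eta'}\rangle},\\
W^*W=V(s^0),\qquad W^*\Psi_\eta=s(\eta)-s^0.
\end{gather*}
Put $T=\Sigma^{-1/2}BW^*$. The hypothesis says that $TT^*\preceq I$, so $T$ is a contraction. Let $M_\eta$ be the likelihood ratio of $\N(Bs(\eta),\Sigma)$ with respect to $\N(Bs^0,\Sigma)$. Then
\[
\E_0[M_\eta M_{\eta'}]=e^{(s(\eta)-s^0)^TB^T\Sigma^{-1}B(s(\eta')-s^0)}=e^{\langle T\Psi_\eta,T\Psi_{\eta'}\rangle}.
\]
Applying Lemma~\ref{lem:schur} to the Gram matrices of $(\Psi_{\eta_i})$ and $(T\Psi_{\eta_i})$ shows that, for all finite real linear combinations,
\begin{equation}\label{eq:gram}
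\E_0\Big(\sum_ic_iM_{\eta_i}\Big)^2\le\E_0\Big(\sum_ic_iL_{\eta_i}\Big)^2.
\end{equation}

\emph{Step 2: a local counterpart.} Let $g$ be a scalar Gaussian algorithm. By Cauchy--Schwarz and \eqref{eq:gram}, the linear functional
\[
\sum_ic_iL_{\eta_i}\longmapsto\sum_ic_i\,\E_0[g(z)M_{\eta_i}]
\]
is well defined and has norm at most $(\E_0g^2)^{1/2}$. The Riesz representation theorem gives a function $h_{s^0}(y)$ such that
\[
\E_0h_{s^0}^2\le\E_0g^2,\qquad \E_sh_{s^0}=\E_sg\quad\text{for all $s$ near $s^0$}.
\]

\emph{Step 3: one counterpart for all parameters.} Suppose that the open neighborhoods obtained for $s^0$ and $s^1$ overlap. Then $h_{s^0}-h_{s^1}$ is integrable with mean zero on an open set of natural parameters. By uniqueness of Laplace transforms, it vanishes almost everywhere. Since $\Omega$ is connected, all the $h_{s^0}$ equal a single function $h$. Thus $\E_sh=\E_sg$ and $\E_sh^2\le\E_sg^2$ throughout $\Omega$.

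The same uniqueness argument shows that $h$ is unique, and hence linear in $g$. Apply the construction to each coordinate of $\D$. By linearity, $u^T\F$ is the counterpart of $u^T\D$ for every vector $u$, which gives \eqref{eq:transfer}.

\emph{Step 4: the boundary.} In the Poisson case, let $s^k\in\Omega$ tend to $s$. The laws of $y$ converge in TV. The first two moments of $g$ are continuous in the Gaussian mean, since they are finite everywhere. Fatou's lemma gives $\E_sh^2\le\E_sg^2$. Convergence in TV with bounded second moments gives $\E_{s^k}h\to\E_sh$, so the means agree at $s$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:transfer}}
For (a), use Proposition~\ref{prop:general} with $V(s)=\mathrm{diag}(s)$, $B=I$, $\Sigma=\mathrm{diag}(b)$ and $\Omega=\prod_j(0,b_j)$. To verify \eqref{eq:kernel}, note that \eqref{eq:hermite} gives
\begin{equation}\label{eq:mix}
\sum_{y\ge0}p_s(y)k_\sigma(z|y)=\phi_{\sigma^2}(z-s).
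\end{equation}
The function $e^{\sum_js_j}\E_s\D(z)$ is entire in $s$. Differentiating under the integral shows that its derivative of multi-order $y$ at zero is the integral in \eqref{eq:kernel}. Its Taylor series converges absolutely, so that integral has Poisson mean $\E_s\D(z)$. By uniqueness it equals $\F(y)$.

For (b), fix $s^0\in\prod_j(a_j,\infty)$. The inner products of the likelihood ratios at $s$ and $s'$, in the Poisson and Gaussian models, are
\[
\exp\sum_j\frac{(s_j-s_j^0)(s_j'-s_j^0)}{s_j^0}\qquad\text{and}\qquad
\exp\sum_j\frac{(s_j-s_j^0)(s_j'-s_j^0)}{a_j}.
\]
Lemma~\ref{lem:schur} now gives the reverse of \eqref{eq:gram}. Steps 2--4 apply with the two models exchanged.

For (c), fix all coordinates except $s_j$. Let $s_j=u\pm d$ with equal probabilities, where $a_j<u<b_j$. If $f_\pm$ are the two densities of the $j$th observation, the minimum mean squared error is
\[
d^2\Big(1-\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\Big)=d^2-\mathcal I\,d^4+o(d^4)\qquad(d\to0).
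\]
The Fisher information $\mathcal I$ is $1/u$ for the count and $1/\sigma_j^2$ for the Gaussian observation. Choose $u>\sigma_j^2$ for the first claim and $u<\sigma_j^2$ for the second. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:prior}}
We compare $y$ with $z^b$. The other comparison follows in the same way from Theorem~\ref{thm:transfer}(b).

Conditionally on $(U,s)$, the counterpart of a bounded estimator has no larger mean squared error. Bounded estimators are dense in $L^2$, which proves the Bayes statement. For the minimax statement, first clip the estimator to $[0,1]^n$.

For mutual information, take two priors on $s$. Let $P,P'$ be the resulting laws of $y$, and let $Q,Q'$ be those of $z^b$. For a bounded $g$ with counterpart $h$,
\[
2\E_Qg-\E_{Q'}g^2-1\le2\E_Ph-\E_{P'}h^2-1\le\chi^2(P\|P').
\]
The supremum of the left side over $g$ is $\chi^2(Q\|Q')$. The resulting inequality also applies to mixtures of the two priors. Hence the identity
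\[
\mathrm{KL}(P\|P')=\int_0^1\chi^2\big(P\,\|\,(1-t)P+tP'\big)\frac{dt}{t}
\]
gives $\mathrm{KL}(Q\|Q')\le\mathrm{KL}(P\|P')$. Take the two priors to be the conditional law of $s$ given $U$ and the marginal law of $s$, and average over $U$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:linear} and~\ref{thm:root}}\label{app:tables}
We use three facts about Hermite polynomials. With $G\sim\N(0,1)$,
\begin{equation}\label{eq:facts}
\He_k(t)=\E(t+iG)^k,\qquad |\He_k(t)|\le\sqrt{k!}\,e^{t^2/4},\qquad \He_k(t)>0\ \text{ for } t\ge2\sqrt k.
\end{equation}
The first follows from \eqref{eq:hermite}. The second is Cram\'er's inequality in the form of \cite{Indritz}. The third holds because the zeros of $\He_k$ are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$.

TV distance is subadditive over independent coordinates, so it suffices to treat $m=1$.

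\begin{lemma}\label{lem:positive}
Let $k(\cdot|y)$ be signed densities of total mass one, whose negative parts have mass $\nu(y)$. If $\E\nu(y)<\infty$, then the TV distance between $\E k(\cdot|y)$ and $\E\bar k(\cdot|y)$ is at most $\E\nu(y)$.
\end{lemma}
\begin{IEEEproof}
The positive part has mass $1+\nu(y)$, so $\|k(\cdot|y)-\bar k(\cdot|y)\|_1=2\nu(y)$. Average over $y$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:linear}}
The kernel has mass $\sigma^{-y}\E\,\He_y(\sigma+G)=1$. By \eqref{eq:mix} and Lemma~\ref{lem:positive}, we may take
\[
\delta=\sup_{0\le s\le b}\sum_yp_s(y)\nu(y).
\]
Substitute $t=\sigma+z/\sigma$ and use \eqref{eq:facts}. This gives
\begin{equation}\label{eq:negative}
\nu(y)\le\frac{\sqrt{y!}\,e^{\sigma^2/2}}{\sigma^y\sqrt{2\pi}}\int_{-\infty}^{2\sqrt y}e^{-(t-2\sigma)^2/4}\,dt
\le\sqrt{\frac{2}{p_{\sigma^2}(y)}}\;e^{-(\sigma-\sqrt y)_+^2}.
\end{equation}
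For $y\le\sigma^2$, Stirling's bound turns this into
\begin{equation}\label{eq:psi}
\nu(y)\le C(1+y)^{1/4}e^{-\sigma^2\psi(\sqrt y/\sigma)},\qquad
\psi(r)=(1-r)^2-\frac{1-r^2}{2}-r^2\log r.
\end{equation}
We have $\psi(0)=1/2$, $\psi(1)=0$ and
\[
\psi'(r)=-2(1-r+r\log r)\le-(1-r)^2\qquad(0<r\le1).
\]
Hence $\psi$ is decreasing and $\psi(r)\ge(1-r)^3/3$.

Let $b\le L\le\sigma^2$ and put $\Lambda(L,b)=L\log(L/b)-L+b$. We split the sum over $y$ into three ranges.
\begin{itemize}
\item For $y\le L$, use \eqref{eq:psi} and the monotonicity of $\psi$.
\item For $L<y\le\sigma^2$, use $\psi\ge0$ and the Chernoff bound $\Pr(y>L)\le e^{-\Lambda(L,b)}$.
\item For $y>\sigma^2$, we have $p_s(y)/p_{\sigma^2}(y)\le e^{-\Lambda(\sigma^2,s)}\le e^{-\Lambda(L,b)}$. By \eqref{eq:negative}, this range contributes at most $\sqrt2\,e^{-\Lambda(L,b)}\sum_y\sqrt{p_{\sigma^2}(y)}$. Cauchy--Schwarz with weights $1+y$ bounds the last sum by $C(1+\sigma^2)$.
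\end{itemize}
Together these give
\begin{equation}\label{eq:delta}
\delta\le C(1+\sigma^2)\Big(e^{-\sigma^2\psi(\sqrt L/\sigma)}+e^{-\Lambda(L,b)}\Big).
\end{equation}

For (a), enlarge $b$ to $\sigma^2/(1+\varepsilon)$ and take $L=(1+\varepsilon/2)b$. Then $1-\sqrt L/\sigma\ge\varepsilon/8$, and
\[
\Lambda(L,b)\ge\frac{(L-b)^2}{2L}\ge\frac{\varepsilon^2\sigma^2}{32}.
\]
Thus $\delta\le C(1+\sigma^2)e^{-c\varepsilon^3\sigma^2}$. Halving $c$ replaces the prefactor by $C\varepsilon^{-3}$.

For (b), take $L=r^2\sigma^2$ with $r\in(0,1)$ fixed. Then $\Lambda(L,b)/\sigma^2\to\infty$, so \eqref{eq:delta} gives $\limsup\sigma^{-2}\log\delta\le-\psi(r)$. Let $r\to0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:root}}
Put $\theta=2\sqrt s$.

\emph{The negative part.} By \eqref{eq:facts} and evenness, $\kappa(z|y)<0$ requires $t^2<8y$, and hence $z^2<4y$. Note that $z^2/(2(1+\varepsilon))=(1-\varepsilon)t^2/4$, and that $\binom{2y}{y}\ge4^y/(2\sqrt y)$ for $y\ge1$. Cram\'er's inequality therefore gives
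\[
|\kappa(z|y)|\le Cy^{1/4}q^ye^{\varepsilon t^2/4}\qquad(y\ge1).
\]
Since $\log q\le-2\varepsilon-2\varepsilon^3/3$, the terms linear in $\varepsilon$ cancel at $t^2=8y$. We obtain
\begin{equation}\label{eq:rootneg}
\max(-\kappa(z|y),0)\le Cy^{1/4}e^{-2\varepsilon^3y/3}\,\mathbf 1\{z^2<4y\}.
\end{equation}

\emph{Forward table.} If $z\sim\N(0,1+\varepsilon)$, then $t$ has variance $1+1/q$. Averaging \eqref{eq:hermite} gives $\E\,\He_{2y}(t)=(2y)!/(y!(2q)^y)$. Thus $2\kappa(\cdot|y)$ has mass one on $z>0$. The even part of \eqref{eq:hermite}, with $u^2=2qs$, gives
\[
\sum_yp_s(y)\,2\kappa(z|y)=\phi_{1+\varepsilon}(z-\theta)+\phi_{1+\varepsilon}(z+\theta).
\]
On $z>0$ this is the density of $|\theta+\sqrt{1+\varepsilon}\,G|$. Its TV distance from $\N(\theta,1+\varepsilon)$ is at most $\Pr(\theta+\sqrt{1+\varepsilon}\,G<0)\le e^{-s}$.

By \eqref{eq:rootneg}, the negative mass is at most
\[
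Cy^{3/4}e^{-2\varepsilon^3y/3}\le C\varepsilon^{-3}e^{-\varepsilon^3y/3}.
\]
Finally, $\E e^{-\lambda y}=e^{-s(1-e^{-\lambda})}\le e^{-s\lambda/2}$ for $0\le\lambda\le1$. Lemma~\ref{lem:positive} gives the forward bound.

\emph{Backward table.} Define
\[
\ell(y|z)=\sqrt{4\pi}\binom{2y}{y}4^{-y}\kappa(z|y)=\sqrt{4\pi}\,\phi_{1+\varepsilon}(z)\frac{(q/2)^y}{y!}\He_{2y}(t).
\]
Since $\binom{2y}{y}4^{-y}\le y^{-1/2}$ for $y\ge1$, \eqref{eq:rootneg} bounds its negative mass by
\begin{equation}\label{eq:backneg}
C\sum_{y>z^2/4}e^{-2\varepsilon^3y/3}\le C\varepsilon^{-3}e^{-\varepsilon^3z^2/6}.
\end{equation}
The first identity in \eqref{eq:facts} gives, for $0\le r<1/2$,
\[
\sum_y\He_{2y}(t)\frac{r^y}{y!}=\E e^{r(t+iG)^2}=(1+2r)^{-1/2}e^{rt^2/(1+2r)}.
\]
For $\xi\in[0,1]$, put $d_\xi=1+\varepsilon+(1-\varepsilon)\xi$ and take $r=q\xi/2$. Then
\begin{equation}\label{eq:pgf}
\sum_y\xi^y\ell(y|z)=\sqrt{2/d_\xi}\;e^{-(1-\xi)z^2/(2d_\xi)}.
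\end{equation}
At $\xi=1$ this shows that $\ell(\cdot|z)$ has mass one.

Now let $z\sim\N(\theta,1-\varepsilon)$. For $\lambda\ge0$,
\begin{equation}\label{eq:gaussint}
\E e^{-\lambda z^2/2}=\frac{1}{\sqrt{1+\lambda(1-\varepsilon)}}\exp\Big(-\frac{2\lambda s}{1+\lambda(1-\varepsilon)}\Big).
\end{equation}
For $\lambda=(1-\xi)/d_\xi$ we have $1+\lambda(1-\varepsilon)=2/d_\xi$. The expectation of \eqref{eq:pgf} is therefore $e^{-(1-\xi)s}$, the Poisson generating function. The sum and the expectation can be exchanged because the negative mass \eqref{eq:backneg} is bounded. Hence $\E\,\ell(y|z)=p_s(y)$ for every $y$.

By \eqref{eq:gaussint} with $\lambda=\varepsilon^3/3$, the expectation of \eqref{eq:backneg} is at most $C\varepsilon^{-3}e^{-\varepsilon^3s/2}$. Lemma~\ref{lem:positive}, with the roles of $y$ and $z$ exchanged, completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
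A photon count can provide only limited evidence that a pixel is dark, because it cannot fall below zero. A Gaussian observation occasionally provides much stronger evidence. We build a denoiser that responds only when such evidence is present. In this appendix, constants may depend on $\Delta$ and $\varepsilon$.

\emph{Construction.} Choose $\eta>0$ with $(1+\eta)^2(2-\varepsilon)=2-\varepsilon/2$. With $\Phi$ the standard normal distribution function, put
\[
\omega=e^{\eta\Delta/4},\qquad p=\Phi\Big(-\sqrt{(2-\varepsilon/2)\log n}\Big),\qquad L=\frac{np}{\omega(1+\omega)}.
\]
The Gaussian tail estimate gives $L\ge cn^{\varepsilon/4}/\sqrt{\log n}$, so $L/n^{\varepsilon/5}\to\infty$.

For a pair $(\sigma,z)$, define
\[
A=\{j:\ z_j<a+\Delta/2-(1+\eta)\sigma^2\}.
\]
Given $s\in\{a,a+\Delta\}^n$, let $A_0$ and $A_1$ be the numbers of indices in $A$ with $s_j=a$ and $s_j=a+\Delta$, respectively. Say that $(\sigma,z)$ is \emph{accepted} if
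\begin{equation}\label{eq:accept}
\sigma^2\le(2-\varepsilon)\log n,\qquad\|z-s\|^2\le2n\sigma^2,\qquad|A|\ge L,\qquad A_1\le\omega^{-1}e^{-\Delta}A_0.
\end{equation}
Set $\D_\sigma(z)=s$ for accepted pairs, and $\D_\sigma(z)=z$ otherwise. Property (a) is immediate.

\emph{Gaussian data are accepted.} Let $n_0$ and $n_1$ be the numbers of pixels with the two intensities. Call $s$ \emph{balanced} if $n_1\le\omega n_0$. Suppose that $s$ is balanced, that $\sigma^2\le(2-\varepsilon)\log n$, and that $z\sim\N(s,\sigma^2I)$.

Each $A_i$ is binomial, with parameters $(n_i,\pi_i)$, and $\pi_0\ge\Phi(-(1+\eta)\sigma)\ge p$. On the half-line defining $A$, the ratio of the $\N(a+\Delta,\sigma^2)$ density to the $\N(a,\sigma^2)$ density is at most $e^{-(1+\eta)\Delta}$. Hence $\pi_1\le\omega^{-4}e^{-\Delta}\pi_0$. Writing $\mu=n_0\pi_0$, we have
\[
\E A_0=\mu\ge\omega L,\qquad \E A_1\le\omega^{-3}e^{-\Delta}\mu.
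\]
Chernoff bounds show that, outside an event of probability $Ce^{-cL}$,
\[
A_0\ge\mu/\omega,\qquad A_1\le\omega^{-2}e^{-\Delta}\mu,\qquad\|z-s\|^2\le2n\sigma^2.
\]
These inequalities imply \eqref{eq:accept}. By Cauchy--Schwarz, $\E\|\D_\sigma(z)-s\|^2\le Cn\sigma^2e^{-cL/2}$. For large $n$, this proves (b) for every balanced $s$.

\emph{Calls based on counts are rejected.} Draw $s$ uniformly from $\{a,a+\Delta\}^n$. It is balanced with probability at least $1-e^{-cn}$. Given $y$ and the random seed of the method, the $s_j$ are independent and
\[
\frac{\Pr(s_j=a+\Delta\mid y)}{\Pr(s_j=a\mid y)}=e^{-\Delta}(1+\Delta/a)^{y_j}\ge e^{-\Delta}.
\]
Consider a reference run in which every call is answered by the identity map. Its calls, and therefore its sets $A$, are functions of $y$ and the seed.

Conditionally on these, the expected fraction of bright pixels in such a set is at least $1/(1+e^\Delta)$. Acceptance requires $|A|\ge L$ and a fraction at most $1/(1+\omega e^\Delta)$. By Hoeffding's inequality, each call is accepted with probability at most $e^{-cL}$. The actual run coincides with the reference run unless one of the reference calls is accepted. This event has probability at most $\exp(n^{\varepsilon/5}-cL)=o(1)$.

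\emph{The error.} Clip the output to $[a,a+\Delta]^n$, which can only reduce its error. The reference output depends only on $y$ and the seed. Its error per pixel is therefore at least the scalar Bayes risk
\[
\frac{\Delta^2}{2}\sum_y\frac{p_a(y)p_{a+\Delta}(y)}{p_a(y)+p_{a+\Delta}(y)}
\ge\frac{\Delta^2}{4}\Big(\sum_y\sqrt{p_a(y)p_{a+\Delta}(y)}\Big)^2
=\frac{\Delta^2}{4}e^{-(\sqrt{a+\Delta}-\sqrt a)^2}\ge\frac{\Delta^2e^{-\Delta}}{4}.
\]
The loss per pixel is at most $\Delta^2$. Passing to the actual run and discarding unbalanced images thus changes the average by $o(1)$, uniformly in $a$ and in the method. For large $n$, some balanced $s$ satisfies (c). \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:qis}}\label{app:qis}
Put $\mu=(1-\varepsilon)K$ and $r=\varepsilon^{-1}e^{-\varepsilon^2K/2}$. We first show that, for every prior on $J^n$,
\begin{equation}\label{eq:qisbayes}
\mmse(\beta\,|\,\text{bits})\le\mmse(\beta|z)+nr.
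\end{equation}

\emph{Step 1: a sensor with a random number of jots.} Draw independent $N_j\sim\Poi(\mu)$, and suppose that pixel $j$ has $N_j$ jots. Given $\beta$, the numbers of ones and zeros are independent Poisson variables with means $s_j^1=\mu\beta_j$ and $s_j^0=\mu(1-\beta_j)$. Denote these $2n$ counts by $y$.

Let $u\in(0,1)$ be the point of $J$ nearest to $1/2$, so that $v=u(1-u)$. Define $B$ by
\[
(Bs)_j=\big((1-u)s_j^1-us_j^0\big)/\mu.
\]
At the means above, $(Bs)_j=\beta_j-u$. The matrix $BV(s)B^T$ is diagonal, with entries
\[
\frac{(1-u)^2s_j^1+u^2s_j^0}{\mu^2}=\frac{v+(1-2u)(\beta_j-u)}{\mu}\le\frac v\mu.
\]
Apply Proposition~\ref{prop:general} with $\Sigma=(v/\mu)I$, on the convex open set of positive means for which the left side is less than $v/\mu$ for every $j$. As in Corollary~\ref{cor:prior}, we obtain $\mmse(\beta|y)\le\mmse(\beta|z)$.

\emph{Step 2: removing the missing jots.} Realize this sensor by using up to $K-1$ real jots in pixel $j$, followed by $(N_j-K+1)_+$ fictitious jots. Let $X$ be the collection of all fictitious bits. With $\lambda=-\log(1-\varepsilon)$ and the inequality $t_+\le e^{\lambda t}/(e\lambda)$,
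\[
\E(N_j-K+1)_+\le\frac{e^\lambda}{e\lambda}\,e^{K(\varepsilon+\log(1-\varepsilon))}\le r.
\]
Hence the conditional entropy of $X$ given $(N_j)_j$ is at most $nr$.

We use the remaining real jots to bound the value of this side information, by a chain rule argument of the kind used in \cite{Montanari}. Let $W_j$ be the $K$th bit of pixel $j$. Let $O_j$ consist of all the $N_i$, the first $K-1$ bits of every pixel, and $W_1,\dots,W_{j-1}$. Then
\[
\sum_jI(X;W_j|O_j)=I(X;W_1,\dots,W_n|O_1)\le nr.
\]
The conditional probability that $W_j=1$ is the conditional mean of $\beta_j$, both given $O_j$ and given $(O_j,X)$. Pinsker's inequality gives
\begin{align*}
I(X;W_j|O_j)&\ge2\,\E\big(\E[\beta_j|O_j,X]-\E[\beta_j|O_j]\big)^2\\
&=2\big(\mmse(\beta_j|O_j)-\mmse(\beta_j|O_j,X)\big)\\
&\ge2\big(\mmse(\beta_j\,|\,\text{bits})-\mmse(\beta_j|y)\big).
\end{align*}
The last line holds because $O_j$ is a function of the real bits and independent randomness, while $(O_j,X)$ determines $y$. Summing over $j$ and using Step 1 proves \eqref{eq:qisbayes}.

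\emph{Step 3: one estimator for all images.} Clip $\D$ to $[0,1]^n$, and let $R_\D(\beta)$ be its mean squared error. The maps $h:\{0,1\}^{nK}\to[0,1]^n$ form a compact convex set. For each $\beta$, their mean squared error $R_h(\beta)$ is continuous and convex in $h$. For a finite set $E\subset J^n$, the minimax theorem and \eqref{eq:qisbayes} give
\[
\min_h\max_{\beta\in E}\big(R_h(\beta)-R_\D(\beta)\big)=\max_{\pi\text{ on }E}\ \min_h\ \E_\pi(R_h-R_\D)\le nr.
\]
Thus the closed sets $\{h:R_h(\beta)\le R_\D(\beta)+nr\}$, indexed by $\beta\in J^n$, have the finite intersection property. Any element of their intersection is the required estimator. \hfill$\blacksquare$

\end{document}
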